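# Iterative versus randomized pruning in spaces of Rademacher type below two

Claude

*Autonomous unpublished manuscript*

Technical report, January 2027

**Abstract:**

A convex combination of hidden units can be shortened by random sampling, or by selecting units iteratively with linear functionals. In a space of Rademacher type $t>1$, sampling reaches a given error with a number of units independent of the dimension $d$. We estimate how many units iteration needs. For $1<t<2$, at fixed error and fixed type constant, it may need $d^{1/2+(2-t)/(60t)}$ units. Up to a logarithm, it never needs more than $d^{1/2+(2-t)/(6t-4)}$, nor more than $d^{2/3}$. Thus the worst-case exponent exceeds $1/2$ exactly when $t<2$, and it does so by an amount of order $2-t$. The lower bound comes from approximating all $2^k-1$ Haar functions from a subspace whose dimension is polynomially smaller than the $k^2$ given by random projection.

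**Keywords:**
randomized pruning, iterative algorithm, Rademacher type, uniform smoothness, tree code, approximate rank

---

Šámalová and Šámal [SS08] compare two ways of obtaining a small one-hidden-layer network. The iterative one goes back to Jones [Jo92] and Barron [Ba93], the randomized one to Maurey [Ps81]. Their comparison is about running time, since both error estimates, taken from Darken et al. [DDGS93], have order $n^{-(1-1/t)}$ for $n$ units. However, the constants in these estimates have different origins. Sampling needs only Rademacher type, while iteration needs a smooth norm. We ask how much iteration can lose when only the type is under control and the algorithm may choose its functionals in any way.

In infinite dimension the loss can be unbounded. Smoothness after renorming is equivalent to martingale type (Pisier [Ps75]), and James [Ja78] and Pisier and Xu [PsXu87] constructed nonreflexive spaces of type 2. A network fitted to $d$ data points, though, lives in a space of dimension $d$. The classical examples use about $2^k$ dimensions to obstruct $k$ steps, so they exhibit a loss logarithmic in $d$. The same scale appears in the recent examples of Lorist and van Neerven [LoNe26] for related martingale constants. Martingale quantities also govern online learning [SST11] and bound the oracle complexity of convex optimization [BGMM26]. We know of no published estimate of the loss that is polynomial in the dimension from below, or that has an exponent bounded away from 1 for all types from above.

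We prove both. For type 2, a covering argument shows that about $\sqrt d$ steps suffice. This is also where random projections stop giving lower bounds, because they place a binary tree of depth $k$ in dimension $k^2$. Our main result is that the square-root bound fails for every $t<2$. On the other hand, about $d^{2/3}$ steps suffice for every $t>1$.

Section 1 describes the algorithms and states the theorem. Section 2 proves the upper bounds. In Section 3 we build norms of type 2 on trees. In Section 4 we encode a tree by vectors and reduce their dimension by symmetrization. Section 5 combines these into the lower bound, and Section 6 compares the algorithms and lists some consequences.

## 1 Iterative and Randomized Algorithms

In this section we fix the two models. Throughout, $X$ is a real normed space of dimension $d\ge2$, and $0<\varepsilon\le1$. We write $|\cdot|$ for Euclidean norms, $\sigma_i$ for independent random signs, $\gamma_i$ for independent standard Gaussian variables and $G$ for a standard Gaussian vector. The letters $C,c$ denote positive constants, absolute unless a dependence is shown.

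For $1<t\le2$, the *type $t$ constant* of $X$ is the least $T$ such that
$$\Big(E\Big\|\sum_i\sigma_ix_i\Big\|^2\Big)^{1/2}\le T\Big(\sum_i\|x_i\|^t\Big)^{1/t}$$
for all finite families in $X$. We put $t'=t/(t-1)$.

A pruning task consists of a finite set $\mathcal G\subset X$ of units and a target $f\in\operatorname{conv}\mathcal G$, with $\|g-f\|\le1$ for all $g\in\mathcal G$.

**Randomized pruning** samples $n$ units independently according to their coefficients and averages them. Let $N_{rand}(X,\varepsilon)$ be the least $n$ for which the expected error is at most $\varepsilon$, for every finitely supported distribution in a ball of radius 1. Symmetrization gives Maurey's bound
$$N_{rand}(X,\varepsilon)\le\lceil(2T/\varepsilon)^{t'}\rceil .\tag{1.1}$$

**Iterative pruning** names a functional $F_j\in X^*$ in step $j$. A search then returns some $g_j\in\mathcal G$ with
$$F_j(g_j-f)\le0 .\tag{1.2}$$
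The output is any convex combination of $g_1,\dots,g_n$. The algorithm knows the task and has unlimited time, but it does not control which unit satisfying (1.2) is returned. Let $N_{it}(X,\varepsilon)$ be the least $n$ for which error at most $\varepsilon$ can be guaranteed in every task.

This is the search used in [DDGS93] and in Algorithms 1.2 and 1.3 of [SS08], with zero tolerance and with arbitrary functionals in place of peak functionals. Both changes favour the algorithm.

**Theorem 1.1 (Cost of iterative pruning)**

*(a) Let $1<t\le2$. If $X$ has dimension $d$ and type $t$ constant at most $T$, then*
$$N_{it}(X,\varepsilon)\le C(t,T,\varepsilon)\,d^{\,\min\{\frac12+\frac{2-t}{6t-4},\ \frac23\}}\log d .$$

*(b) Let $1<t<2$. There is a constant $T(t)$ such that, for every sufficiently large $d$, some space $X$ of dimension $d$ and type $t$ constant at most $T(t)$ satisfies*
$$N_{it}(X,\varepsilon)\ge d^{\,\frac12+\frac{2-t}{60t}}\qquad\text{for all }\varepsilon<\tfrac14 .$$

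For part (a) we use the standard passage from martingale estimates to algorithms, in the manner of [Ps75, RSS12]. Call a sequence $x_1,\dots,x_n$ *predictable* if $x_j$ is a function of $\sigma_1,\dots,\sigma_{j-1}$. Put
$$R_n(X)=\sup E\Big\|\frac1n\sum_{j=1}^n\sigma_jx_j\Big\|,$$
with the supremum over predictable sequences in the unit ball. Define convex functions
$$\Phi_0(x)=\|x\|,\qquad\Phi_{r+1}(x)=\sup_{\|a\|\le1}\tfrac12\big(\Phi_r(x+2a)+\Phi_r(x-2a)\big).$$
Unrolling the recursion gives $\Phi_n(0)=2nR_n(X)$.

**Algorithm 1.2 (Iterative with a martingale potential)**

Given: $f$, $\mathcal G$, $n$

1. Put $s_0=0$.
2. For $j=1$ to $n$:
   - Let $F_j$ be a subgradient of $\Phi_{n-j}$ at $s_{j-1}$.
   - Obtain $g_j$ satisfying (1.2) and put $s_j=s_{j-1}+g_j-f$.

Output: $f_n=\frac1n\sum_jg_j$
Searches: $n$ (we do not estimate the time needed to compute $F_j$)

**Lemma 1.3 (Error of the iterative algorithm)** *Algorithm 1.2 achieves $\|f_n-f\|\le2R_n(X)$.*

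**Proof:** Write $\Phi=\Phi_{n-j}$, $x=s_{j-1}$ and $a=g_j-f$. By (1.2), $\Phi(x-2a)\ge\Phi(x)$. Hence
$$\Phi(x+a)\le\tfrac12\Phi(x+2a)+\tfrac12\Phi(x)\le\Phi_{n-j+1}(x).$$
By induction, $\|s_n\|\le\Phi_n(0)$. □

We will use three standard probabilistic facts, see [LeTa91].

**(P1)** If the type 2 constant is $T$, then $E\|\sum\gamma_ix_i\|^2\le T^2\sum\|x_i\|^2$. In every normed space, $E\|\sum\sigma_ix_i\|^2\le\frac\pi2E\|\sum\gamma_ix_i\|^2$, and the $L_4$ norm of a Gaussian sum is at most $C$ times its $L_2$ norm.

**(P2)** Suppose a random Euclidean vector $\xi$ satisfies $Ee^{\langle\xi,y\rangle}\le e^{\langle\Sigma y,y\rangle/2}$ for all $y$, where $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le\tau^2$. Then $E\exp(|\xi|^2/4\tau^2)\le\sqrt2$. (Substitute $y=G/(\sqrt2\tau)$ and integrate.) This covers Gaussian and Rademacher sums with $E|\xi|^2\le\tau^2$.

**(P3)** If $x_1,\dots,x_n$ are predictable with $\|x_j\|\le\rho$, and $\mathcal N$ is a finite subset of the dual unit ball, then $E\max_{F\in\mathcal N}F(\sum\sigma_jx_j)\le\rho\sqrt{2n\log|\mathcal N|}$.

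## 2 Upper Bounds

In this section we prove Theorem 1.1(a). The first estimate compares the two algorithms in an arbitrary space.

**Theorem 2.1 (Two-thirds bound)** *Every space $X$ of dimension $d$ satisfies*
$$N_{it}(X,\varepsilon)\le C\varepsilon^{-2}\big(N_{rand}(X,\varepsilon/8)\,d\log d\big)^{2/3}.$$

**Proof:** Put $v=N_{rand}(X,\varepsilon/8)$ and $L=(d\log d)^{2/3}v^{-1/3}$. If $L<1$, the claim follows from the bound $R_n\le\sqrt{d/n}$ given by John's theorem. So let $L\ge1$.

By the theorem of Figiel, Tomczak-Jaegermann and Pisier [Ps89, Chapter 3], $X$ has a scalar product for which $E\|G\|_X\cdot E\|G\|_{X^*}\le Cd\log d$. By Sudakov's inequality [LeTa91], a bounded set $A$ contains a Euclidean net with at most $e^L$ points and radius $CL^{-1/2}E\sup_{x\in A}\langle G,x\rangle$. Take such nets $\mathcal N$ and $\mathcal N'$ in the unit balls of $X$ and $X^*$. Their radii $r,r'$ satisfy $rr'\le Cd\log d/L$.

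Let $x_j$ be predictable with $\|x_j\|\le1$. Split it predictably as $x_j=a_j+b_j$, where $a_j\in\mathcal N$, $|b_j|\le r$ and $\|b_j\|\le2$. Every $x$ satisfies $\|x\|\le\max_{F\in\mathcal N'}F(x)+r'|x|$. So (P3) and the orthogonality of martingale differences give
$$E\Big\|\frac1n\sum\sigma_jb_j\Big\|\le\frac{C}{\sqrt n}\Big(\sqrt L+\frac{d\log d}L\Big).\tag{2.1}$$

The vector $\bar a=\frac1n\sum\sigma_ja_j$ lies in $\operatorname{conv}(\pm\mathcal N)$. By randomized pruning, it is within $\varepsilon/8$ of an average of $v$ elements of $\pm\mathcal N$. There are at most $e^{2Lv}$ such averages. Choose a norming functional for each. Then $\|\bar a\|\le\varepsilon/4+\max F(\bar a)$ over these functionals, and (P3) yields
$$E\|\bar a\|\le\varepsilon/4+2\sqrt{Lv/n}.$$
Altogether $R_n\le\varepsilon/4+C(vd\log d)^{1/3}/\sqrt n$, and Lemma 1.3 applies. □

**Theorem 2.2 (Bound near type 2)** *If $X$ has dimension $d$ and type $t$ constant at most $T$, then*
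$$N_{it}(X,\varepsilon)\le C(t,T)\,\varepsilon^{-2}\,d^{\,t/(3t-2)}\log d .$$

**Proof:** John's theorem gives a scalar product with $|x|\le\|x\|$ and a finitely supported probability $\nu$ on the unit sphere of $X$ such that $|F|^2=d\int F^2\,d\nu$ for every functional $F$.

We use the theorem of Mendelson and Vershynin [MeVe03]. For $0<\delta<1$, a class of functions bounded by 1 contains a $\delta$-net in $L_2(\nu)$ of size at most $(2/\delta)^{Cv}$. Here $v$ is the largest number of points $x_i$ with levels $l_i$ such that, for every choice of signs $s_i$, some member $F$ of the class satisfies $s_i(F(x_i)-l_i)\ge c\delta$ for all $i$.

Apply this to the dual unit ball, viewed as a class of functions on the unit ball of $X$. Averaging over the signs gives $c\delta v\le E\|\sum\sigma_ix_i\|\le Tv^{1/t}$, so $v\le(T/c\delta)^{t'}$. The resulting net $\mathcal N$ satisfies $\|x\|\le\max_{F\in\mathcal N}F(x)+\delta\sqrt d\,|x|$. As in (2.1),
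$$nR_n^2\le C(t,T)\big(\delta^{-t'}\log(2/\delta)+\delta^2d\big).$$
Take $\delta=d^{-1/(t'+2)}$ and note that $t'/(t'+2)=t/(3t-2)$. □

Since $\frac t{3t-2}=\frac12+\frac{2-t}{6t-4}$, these two theorems and (1.1) prove Theorem 1.1(a).

## 3 Norms of Type 2 on Trees

In this section we show that certain maxima over exponentially large trees are close to norms with bounded type 2 constant.

### 3.1 Variation Norms

The norms below are tree versions of the spaces of Pisier and Xu [PsXu87]. We prove directly what we need about them.

Fix a finite rooted tree. If $w$ lies on the path from the root to $v$, the path $[w,v]$ is called a *segment*. For a set $W$ of vertices containing the root, let $\pi_W(v)$ be the last vertex of $W$ on the path from the root to $v$. Functions on the tree take values in a Euclidean space and vanish at the root. Put
$$V_n(\varphi)^2=\max\frac1n\sum_l|\varphi(v_l)-\varphi(w_l)|^2,$$
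where the maximum is over families of at most $n$ edge-disjoint segments $[w_l,v_l]$. For integers $q\ge16$ and $J\ge1$, define
$$\|\varphi\|_{q,J}^2=\sum_{j=0}^{J-1}4^jV_{q^j}(\varphi)^2 .$$
This is a norm, and
$$\|\varphi\|_\infty\le\|\varphi\|_{q,J}\le2^{J+1}\|\varphi\|_\infty .\tag{3.1}$$

**Lemma 3.1 (Cutting a tree)** *For every $\varphi$ and $n\ge1$ there is a set $W$ containing the root, with $|W|\le n$ and $\|\varphi-\varphi\circ\pi_W\|_\infty\le V_n(\varphi)$.*

**Proof:** Start with $W$ consisting of the root. While the remaining tree contains a segment $[w,v]$ with $|\varphi(v)-\varphi(w)|>V_n(\varphi)$, choose one with $w$ as deep as possible. Add to $W$ the child $u$ of $w$ on this segment, and delete $u$ with its remaining descendants.

The chosen segments are edge-disjoint, so there are fewer than $n$ of them. A vertex $v'$ deleted together with $u$ has $\pi_W(v')=u$, and $|\varphi(v')-\varphi(u)|\le V_n(\varphi)$ because $u$ is deeper than $w$. A vertex that is never deleted is mapped to the root and satisfies the bound by the stopping rule. □

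**Lemma 3.2 (Gaussian sums in a variation norm)** *Let $\Psi=\sum_i\gamma_i\varphi_i$. Let $W$ be a fixed set containing the root, with $|W|\le q^J$, and put $\Delta^2=E\|\Psi-\Psi\circ\pi_W\|_\infty^2$. Then*
$$\big(E\|\Psi\|_{q,J}^2\big)^{1/2}\le C(q)\Big(\Big(\sum_i\|\varphi_i\|_{q,J}^2\Big)^{1/2}+2^J\Delta\Big).$$

**Proof:** Let $\vec\varphi=(\varphi_i)_i$, with values in the Euclidean direct sum. Put $\tau_j=V_{q^j}(\vec\varphi)$ for $j<J$, and $\tau_J=\Delta$. Since $\tau_j^2\le\sum_iV_{q^j}(\varphi_i)^2$ for $j<J$,
$$\sum_{j=0}^J4^j\tau_j^2\le\sum_i\|\varphi_i\|_{q,J}^2+4^J\Delta^2 .\tag{3.2}$$
For $j<J$, let $W_j$ be the set given by Lemma 3.1 for $\vec\varphi$ and $n=q^j$. Put $W_J=W$ and $\pi_j=\pi_{W_j}$. Then $E|\Psi(v)-\Psi(\pi_jv)|^2\le\tau_j^2$ for all $v$ and $j\le J$. As $W_0$ consists of the root,
$$\Psi=\sum_{j<J}\Psi_j+(\Psi-\Psi\circ\pi_W),\qquad\Psi_j=\Psi\circ\pi_{j+1}-\Psi\circ\pi_j .$$
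By (3.1), the last term contributes at most $2^{J+1}\Delta$.

Fix $j$ and put $\tau=\tau_j+\tau_{j+1}$. We may assume $\tau>0$, since otherwise $\Psi_j=0$. The function $\Psi_j$ can change only along edges whose deeper end is in $W_j\cup W_{j+1}$. There are at most $N=2q^{j+1}$ such edges. Let $\xi_l$ be the values of $\Psi_j$ at their ends, indexed by pairs (edge, end). These are at most $2N$ Gaussian vectors with $E|\xi_l|^2\le\tau^2$.

A nonzero increment of $\Psi_j$ over a segment is a difference of two of the $\xi_l$, belonging to the first and the last such edge of the segment. Edge-disjoint segments use distinct indices. Hence $V_n(\Psi_j)^2$ is at most $2/n$ times a sum of at most $2n$ of the numbers $|\xi_l|^2$. By convexity and (P2),
$$E\exp\frac{V_n(\Psi_j)^2}{16\tau^2}\le1+\frac1{2n}\sum_lE\big(e^{|\xi_l|^2/4\tau^2}-1\big)\le1+\frac Nn .$$
Jensen's inequality, with $n=q^i$, now gives
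$$2^i\big(EV_{q^i}(\Psi_j)^2\big)^{1/2}\le\kappa(j-i)\,2^j(\tau_j+\tau_{j+1}),\qquad\kappa(l)=4\cdot2^{-l}\sqrt{\log(1+2q^{l+1})}.$$
Since $q\ge16$, the sum $\sum_{l\in\mathbb Z}\kappa(l)$ is finite. The triangle inequality, Young's convolution inequality and (3.2) finish the proof. □

Consider the binary tree of words over $\{-1,1\}$ of length at most $k$. For a word $u$ of length less than $k$, the *Haar function* $h_u$ equals $1$ on words beginning with $(u,1)$, equals $-1$ on words beginning with $(u,-1)$, and vanishes elsewhere.

**Corollary 3.3 (A norm for Haar functions)** *If $16^J\ge2^{k+1}$, then $\|\cdot\|_{16,J}$ has type 2 constant at most $C$, and $\|h_u\|_{16,J}\le2$ for all $u$.*

**Proof:** Apply Lemma 3.2 with $W$ the set of all vertices, and then (P1). The function $h_u$ changes along two edges only, so $V_n(h_u)^2\le2/n$ and $\|h_u\|_{16,J}^2\le8/3$. □

### 3.2 Random Labels

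Lemma 3.2 is useful when each Gaussian sum is nearly determined by its values on a small set $W$. A randomly labelled tree has this property for all Gaussian sums at once.

**Lemma 3.4 (Adding a maximum over a random tree)** *Let $Y$ be a normed space of dimension $D\ge2$ with type 2 constant $T$. Consider a rooted tree of depth at most $D$ with at most $e^L$ vertices, where $L\ge1$. Attach to each non-root vertex $v$ a random linear map $B_v$ of norm at most 1 from $Y$ to a fixed Euclidean space. Let $Z_v$ be the sum of these maps along the path from the root to $v$. Assume that*

*(i) the families $\{B_v: v\text{ is a child of }u\}$ are independent for distinct $u$;*

*(ii) $E\exp\big(L|(Z_v-Z_w)y|^2/8\big)\le e^L$ for every segment $[w,v]$ and every $y$ with $\|y\|\le1$.*

*Let $\delta>0$. With probability at least $0.9$ there is a norm $\|\cdot\|'$ on $Y$, with type 2 constant at most $C(\delta)T$, such that*
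$$M(y)\le\|y\|'\le6D^\delta M(y),\qquad\text{where }M(y)=\max\{\|y\|,\ \max_v|Z_vy|\}.$$

**Proof:** Equip the linear maps $A:\mathbb R^D\to Y$ with the norm $\ell(A)=(E\|AG\|^2)^{1/2}$. Its unit ball contains a $(1/D)$-net $\mathcal A$ of size at most $(3D)^{D^2}$. For $A\in\mathcal A$, put $\bar y=AG/\|AG\|$, with $0/0=0$. Call a segment $[w,v]$ *bad for $A$* if
$$E_G\exp\big(L|(Z_v-Z_w)\bar y|^2/8\big)>e^{4L}.$$

By (ii) and Markov's inequality, a segment is bad with probability at most $e^{-3L}$. There are at most $e^{2L}$ segments, and vertex-disjoint ones are independent by (i). So $r$ vertex-disjoint bad segments exist with probability at most $e^{-r}$. Take $r=\lceil D^2\log(3D)\rceil+3$. With probability at least $1-e^{-3}$, no $A\in\mathcal A$ has $r$ such segments. Fix labels with this property.

We claim that for every $A_0:\mathbb R^D\to Y$ there is a set $W$ containing the root, with $|W|\le D^6$ and
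$$\Big(E\max_v|(Z_v-Z_{\pi_W(v)})A_0G|^2\Big)^{1/2}\le C\ell(A_0).\tag{3.3}$$
We may assume $\ell(A_0)=1$. Choose $A\in\mathcal A$ within $1/D$ of $A_0$, and a maximal family of vertex-disjoint segments that are bad for $A$. Let $W$ consist of the root, the vertices of these segments and all their ancestors. Then $|W|\le1+rD\le D^6$.

If $v\notin W$, let $u$ be the first vertex outside $W$ on the path to $v$. The segment $[u,v]$ avoids $W$, so it is not bad. Moreover $Z_v-Z_{\pi_W(v)}=B_u+(Z_v-Z_u)$. Let $R$ be the maximum of $|(Z_v-Z_w)\bar y|$ over all segments that are not bad. Then
$$\max_v|(Z_v-Z_{\pi_W(v)})AG|\le(1+R)\|AG\| .$$
We have $Ee^{LR^2/8}\le e^{6L}$, hence $Ee^{R^2/8}\le e^6$ and $ER^4\le C$. The Cauchy–Schwarz inequality and (P1) bound the right side by $C$ in $L_2$. Replacing $A$ by $A_0$ adds at most 1, because $\|Z_v-Z_w\|\le D$ on every segment. This proves (3.3).

Choose an integer $q\ge\max\{16,2^{6/\delta}\}$ depending only on $\delta$, and the least $J$ with $q^J\ge D^6$. Then $2^J\le2D^\delta$. Write $Zy$ for the function $v\mapsto Z_vy$, and put
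$$\|y\|'=2^J\|y\|+\|Zy\|_{q,J}.$$
The comparison with $M(y)$ follows from (3.1).

A Gaussian sum $\sum\gamma_iy_i$ is distributed as some $A_0G$ with $\ell(A_0)\le T(\sum\|y_i\|^2)^{1/2}$. Apply Lemma 3.2 to $\varphi_i=Zy_i$ and the set $W$ from (3.3). This gives
$$\Big(E\Big\|\sum\gamma_iy_i\Big\|'^{\,2}\Big)^{1/2}\le C(q)\Big(\Big(\sum\|Zy_i\|_{q,J}^2\Big)^{1/2}+2^J\ell(A_0)\Big)\le C(\delta)T\Big(\sum\|y_i\|'^{\,2}\Big)^{1/2}.$$
By (P1), the same holds for Rademacher sums. □

## 4 Folding a Tree Code

In this section we write the Haar functions approximately as scalar products, $h_u(\omega)\approx\langle x_u,z_\omega\rangle$, in dimension slightly above $k^2$. This is a real relative of Schulman's tree codes [Sch96]. We then sum each $x_u$ over a group of coordinate permutations, which divides the dimension by about the order of the group. The code is arranged so that the added terms have small scalar products with every $z_\omega$.

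Letting many terms share coordinates, while their interference is confined to a small set, is the principle of coded caching [MaNi14]. The use of concentrated errors to lower a rank also appears in Malykhin [Ml22].

### 4.1 The Code

Fix $0<\beta\le1$. Let $m=2^\mu\ge4$, and put
$$k=m^3,\qquad S=\lceil m^{1+\beta}\rceil,\qquad D=m^5S\le m^7,\qquad\Omega=\{-1,1\}^k .$$
We divide the $k$ levels of the binary tree into $m^2$ *stages* of $m$ levels each.

A vector $y\in\mathbb R^D$ consists of blocks $y_{i,s}\in\mathbb R^{m\times m}\otimes\mathbb R^m$, where $i\le m^2$ is a stage and $s\le S$. We write $y_i=(y_{i,s})_s$. For $\zeta\in\mathbb R^m$, the matrix $y_{i,s}\zeta$ is obtained by contracting the last index with $\zeta$. Matrices and blocks carry their entrywise Euclidean norms.

Let $\mathcal C$ be the set of $m\times m$ matrices with entries $\pm1/m$ and operator norm at most $C_0/\sqrt m$. We fix the absolute constant $C_0\ge1$ so that $\mathcal C$ contains at least half of all matrices with such entries [Ve18, Section 4.4]. Each $c\in\mathcal C$ has $|c|=1$. Since $\mathcal C=-\mathcal C$, a uniformly random $c\in\mathcal C$ satisfies, for every matrix $H$,
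$$Ee^{\langle c,H\rangle}=E\cosh\langle c,H\rangle\le1+2\big(e^{|H|^2/2m^2}-1\big)\le e^{|H|^2/m^2}.\tag{4.1}$$

For every $s\le S$, choose independently and uniformly

- a sign $\xi_{w,s}$ for each word $w$ of length less than $m$;
- a matrix $c_{p,s}\in\mathcal C$ for each word $p$ whose length is a multiple of $m$ smaller than $k$.

The same signs are used in all stages. For a word $w$ of length $l\le m$, put
$$\zeta_{w,s}=\sum_{j=1}^{l}w_j\,\xi_{w_{<j},s}\,e_j\in[-1,1]^m,$$
where $w_{<j}$ consists of the first $j-1$ letters of $w$.Split a leaf $\omega\in\Omega$ into words $w^1,\dots,w^{m^2}$ of length $m$, and let $p^i=w^1\cdots w^{i-1}$. Split an inner vertex as $u=pw$, where $p$ has length $(i-1)m$ and $w$ has length $j-1<m$. Define
$$(z_\omega)_{i,s}=S^{-1/2}\,c_{p^i,s}\otimes\zeta_{w^i,s},\qquad(x_u)_{i,s}=S^{-1/2}\,\xi_{w,s}\,c_{p,s}\otimes e_j .$$
The first formula applies to every stage. The vector $x_u$ vanishes outside its own stage $i$.

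**Lemma 4.1 (Properties of the code)** *Let $0<\delta\le1/2$. The signs and matrices can be chosen so that the following hold.*

*(a) $|\langle x_u,z_\omega\rangle-h_u(\omega)|\le4m^{-\beta/2}$ for all $u$ and $\omega$.*

*(b) There is a norm $\|\cdot\|_{code}$ on $\mathbb R^D$ with type 2 constant at most $C(\delta)$, such that $|\langle y,z_\omega\rangle|\le\|y\|_{code}$ for all $y$ and $\omega$. If $y$ is supported on one stage $i$, then*
$$\|y\|_{code}\le36D^{3\delta}\sqrt S\,\max_s\max_{\zeta\in[-1,1]^m}|y_{i,s}\zeta| .\tag{4.2}$$

**Proof:** With the notation above,
$$\langle x_u,z_\omega\rangle=\frac{w^i_j}S\sum_s\xi_{w,s}\,\xi_{w^i_{<j},s}\,\langle c_{p,s},c_{p^i,s}\rangle .$$
If $u$ is a prefix of $\omega$, this equals $w^i_j=h_u(\omega)$. Otherwise $h_u(\omega)=0$, and there are two cases. Put $\eta=4\sqrt{m/S}\le4m^{-\beta/2}$.

- If $p=p^i$, the expression is an average of $S$ independent signs. Up to sign there are at most $4^m$ such averages. Each exceeds $\eta$ in absolute value with probability at most $2e^{-8m}$.
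- If $p\ne p^i$, condition on everything except the matrices $c_{p,s}$. By (4.1), the corresponding probability is at most $2\exp(-\eta^2Sm^2/4)=2e^{-4k}$. There are at most $4^k$ pairs $(u,\omega)$.

Thus (a) holds with probability at least $0.9$. For (b) we apply Lemma 3.4 twice.

*Inside one stage.* For $y=(y_s)_{s\le S}$, put $\|y\|_0=\sqrt S\,(\sum_s|y_s|^{1/\delta})^\delta$. This is a multiple of the norm of $\ell_{1/\delta}(\ell_2)$, so its type 2 constant is at most $C(\delta)$. Also
$$|y|\le\sqrt S\max_s|y_s|\le\|y\|_0\le D^\delta\sqrt S\max_s|y_s| .$$
Use the binary tree of depth $m$, with $L=S$ and $Z_wy=(y_s\zeta_{w,s})_s$. A single edge contributes at most $|y|$, and condition (i) holds by construction.

If $\|y\|_0\le1$, the $S$ components of $(Z_v-Z_w)y$ are independent Rademacher sums with second moments at most $1/S$. By (P2), the expectation in (ii) is at most $2^{S/2}$. So, with probability at least $0.9$, we obtain a norm $\|\cdot\|_1$ with type 2 constant at most $C(\delta)$. It lies between $\max\{\|y\|_0,\max_w|Z_wy|\}$ and $6D^\delta$ times this quantity.

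*Across the stages.* Fix such signs, and put $\|y\|_2=(\sum_i\|y_i\|_1^2)^{1/2}$ on $\mathbb R^D$. This norm has the same type 2 constant as $\|\cdot\|_1$. Use the tree of words whose lengths are multiples of $m$, with $L=k$. For $p$ of length $(i-1)m$ and its child $pw$, put
$$B_{pw}y=S^{-1/2}\sum_s\langle c_{p,s},y_{i,s}\zeta_{w,s}\rangle .$$
Then $|B_{pw}y|\le|Z_wy_i|\le\|y_i\|_1$, and (i) holds. The sum along the path to $\omega$ is $\langle y,z_\omega\rangle$.

If $\|y\|_2\le1$, then by (4.1) the sum $\chi$ along any segment satisfies
$$Ee^{\tau\chi}\le\exp\Big(\frac{\tau^2}{Sm^2}\sum_i\|y_i\|_1^2\Big)\le e^{\tau^2/k}.$$
By (P2), $Ee^{k\chi^2/8}\le\sqrt2$, which gives (ii). So Lemma 3.4 supplies $\|\cdot\|_{code}$ with conditional probability at least $0.9$. All three events hold together with positive probability.

If $y$ is supported on stage $i$, at most one edge of each path contributes. Hence $\|y\|_{code}\le6D^\delta\|y_i\|_1$. Averaging over sign vectors shows $|y_{i,s}|\le\max_\zeta|y_{i,s}\zeta|$. The upper bounds on $\|\cdot\|_1$ and $\|\cdot\|_0$ now give (4.2). □

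### 4.2 Folding

Index the entries of a block by triples $(a,b,j)$, where $(a,b)$ is the position in the matrix. Regard $b$ and $j$ as strings of $\mu$ bits. For $I\subseteq\{1,\dots,\mu\}$, let $P_I$ be the coordinate permutation that exchanges the bits of $b$ and $j$ in the positions $I$. It acts on $\mathbb R^D$ block by block. We have $P_IP_{I'}=P_{I\triangle I'}$, and the trace of $P_I$ on $\mathbb R^D$ is $2^{-|I|}D$.

**Lemma 4.2 (Effect of one exchange)** *Let $c,c'\in\mathcal C$, $\zeta\in[-1,1]^m$ and $H=\big(P_I(c\otimes e_j)\big)\zeta$. Then*
$$|H|\le C_0,\qquad|\langle c',H\rangle|\le C_0\,2^{-|I|/2}.$$

**Proof:** Write a bit string as $b=(b',b'')$, where $b'$ consists of the bits in $I$. Then
$$H(a,b)=\mathbf 1[b'=j']\sum_{l'\in\{0,1\}^I}c\big(a,(l',b'')\big)\,\zeta(l',j'').$$
Only the $m2^{-|I|}$ columns with $b'=j'$ can be nonzero. Each of them is the image under $c$ of a vector of length at most $2^{|I|/2}$, so its squared length is at most $C_0^22^{|I|}/m$. Summing gives $|H|\le C_0$. The restriction of $c'$ to these columns has norm $2^{-|I|/2}$, and the Cauchy–Schwarz inequality gives the second bound. □

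**Lemma 4.3 (Choice of the group)** *Let $\lambda$ be a power of two with $1\le\lambda\le m^{2/9}$. There is a family $\Gamma$ of $\lambda$ sets, closed under symmetric difference, such that*
$$\sum_{I\in\Gamma,\ I\ne\emptyset}2^{-|I|/2}\le\lambda m^{-2/9}.$$
*The operator $\sum_{I\in\Gamma}P_I$ has rank at most $2D/\lambda$.*

**Proof:** Take a uniformly random subspace of $\mathbb F_2^\mu$ with $\lambda$ elements. It contains a given nonzero element with probability at most $\lambda/m$. So the expectation of the sum is at most
$$\lambda\Big(\frac{1+2^{-1/2}}2\Big)^\mu\le\lambda m^{-2/9},$$
since $(1+2^{-1/2})/2<0.854<2^{-2/9}$. Fix a subspace attaining this bound.

The operator $\lambda^{-1}\sum_{I\in\Gamma}P_I$ is a projection. Its rank equals its trace, which is $(D/\lambda)\sum_{I\in\Gamma}2^{-|I|}\le2D/\lambda$. □

## 5 The Lower Bound

The terms added by folding are small in the maximum norm, but may be as large as about $\lambda$ in the norm of type 2. In this section we balance the two by interpolation. This step is where $t<2$ is needed. Put
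$$\vartheta=\frac{2-t}t,\qquad\text{so that}\qquad\frac1t=\vartheta+\frac{1-\vartheta}2 .$$

**Lemma 5.1 (Interpolation of type, see [BeLo76])** *Let $1<t<2$. Let $\|\cdot\|_\circ\ge\|\cdot\|_\infty$ be a norm on $\mathbb R^\Omega$ with type 2 constant $T$. Then $\mathbb R^\Omega$ has a norm with type $t$ constant at most $2T$ such that*
$$\|\varphi\|_\infty\le\|\varphi\|\le\|\varphi\|_\infty^{\vartheta}\,\|\varphi\|_\circ^{1-\vartheta}.$$

**Proof:** Extend both norms to $\mathbb C^\Omega$ by $\|x+iy\|=\max_\alpha\|x\cos\alpha+y\sin\alpha\|$. This at most doubles the type constant. Call the resulting spaces $Y_0=\ell_\infty(\Omega)$ and $Y_1$, and let $Y=[Y_0,Y_1]_{1-\vartheta}$ be the complex interpolation space. The two displayed inequalities are basic properties of this method [BeLo76, Section 4.1].

The map $(x_i)\mapsto\sum\sigma_ix_i$ has norm at most 1 from $\ell_1(Y_0)$ to $L_2(Y_0)$, and at most $2T$ from $\ell_2(Y_1)$ to $L_2(Y_1)$. These pairs interpolate isometrically to $\ell_t(Y)$ and $L_2(Y)$ [BeLo76, Theorem 5.1.2]. Hence $Y$ has type $t$ constant at most $2T$. Restrict its norm to real vectors. □

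**Theorem 5.2 (Haar functions near a small subspace)** *Let $1<t<2$ and $k=8^\mu$, with $\mu$ sufficiently large in terms of $t$. There is a norm $\|\cdot\|\ge\|\cdot\|_\infty$ on $\mathbb R^\Omega$ with type $t$ constant at most $T(t)$, and there are functions $\psi_u\in\mathbb R^\Omega$, such that for all inner vertices $u$*
$$\|h_u\|\le2,\qquad\|\psi_u-h_u\|\le\tfrac14,\qquad\dim\operatorname{span}\{\psi_u\}\le8k^{\,2-0.07\vartheta}.$$
*For the maximum norm itself, these three inequalities hold with $\vartheta=1$.*

**Proof:** Use Section 4 with $\beta=\vartheta/100$ and $\delta=\vartheta^2/10500$. Let $\lambda$ be the largest power of two not exceeding $m^{0.22\vartheta}$. Note that $D^{3\delta}\le m^{\vartheta^2/500}$. Write $(Qy)(\omega)=\langle y,z_\omega\rangle$, and put
$$\psi_u=Q\sum_{I\in\Gamma}P_Ix_u .$$
By Lemma 4.3, these functions span a space of dimension at most
$$2D/\lambda\le8m^{6+0.01\vartheta-0.22\vartheta}=8k^{2-0.07\vartheta}.$$

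Decompose $\psi_u=h_u+a_u+b_u$, where
$$a_u=Qx_u-h_u,\qquad b_u=\sum_{I\in\Gamma,\ I\ne\emptyset}QP_Ix_u .$$
Each value of $QP_Ix_u$ is an average of $S$ numbers $\pm\langle c',H\rangle$ of the kind estimated in Lemma 4.2. Together with Lemmas 4.1(a) and 4.3, this gives
$$\|a_u\|_\infty\le4m^{-\beta/2},\qquad\|b_u\|_\infty\le C_0\lambda m^{-2/9}.\tag{5.1}$$
Both bounds tend to zero. For $\vartheta=1$ this proves the last assertion.

Now let $1<t<2$. With $J$ as in Corollary 3.3, define
$$\|\varphi\|_\circ=\inf\big\{\|y\|_{code}+\|\chi\|_{16,J}\ :\ \varphi=Qy+\chi|_\Omega\big\},$$
where $\chi$ ranges over real functions on the binary tree that vanish at the root. This norm dominates the maximum norm. Its type 2 constant is at most the sum of the two constants involved, as one sees by decomposing each term of a Rademacher sum. So it is bounded in terms of $t$ alone.

Corollary 3.3 gives $\|h_u\|_\circ\le2$. By (4.2) and the first bound of Lemma 4.2, $\|P_Ix_u\|_{code}\le36C_0D^{3\delta}$ for every $I$, including $I=\emptyset$. Therefore
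$$\|a_u\|_\circ\le CD^{3\delta},\qquad\|b_u\|_\circ\le C\lambda D^{3\delta}.\tag{5.2}$$

Take the norm from Lemma 5.1. It satisfies $\|h_u\|\le2$, and by (5.1) and (5.2),
$$\|a_u\|\le Cm^{-\beta\vartheta/2}D^{3\delta}\le Cm^{-\vartheta^2/200+\vartheta^2/500},$$
$$\|b_u\|\le C\lambda m^{-2\vartheta/9}D^{3\delta}\le Cm^{-\vartheta/450+\vartheta^2/500}.$$
Both exponents are negative, so $\|\psi_u-h_u\|\le1/4$ for large $m$. □

**Proof of Theorem 1.1(b):** Let $k$ be the largest power of 8 with $8k^{2-0.07\vartheta}\le d$. Since
$$\frac1{2-0.07\vartheta}\ge\frac12+0.0175\,\vartheta>\frac12+\frac{\vartheta}{60},$$
for large $d$ we have $k\ge d^{1/2+\vartheta/60}$ and $d\le2^k$. Let $X$ be a $d$-dimensional subspace of the space in Theorem 5.2 that contains all $\psi_u$. Take any $f\in X$ and
$$\mathcal G=\{f\pm\psi_u/3\}_u .$$
This is a pruning task, because $\|\psi_u\|\le3$.

The search keeps a current vertex $u$, initially the root. Given $F_j$, it picks a sign $s$ with $F_j(s\psi_u)\le0$, returns $f+s\psi_u/3$, and moves to $(u,s)$.

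After $n\le k$ steps, let $\omega$ be a leaf extending the current vertex. Each returned pair $(u,s)$ has $s\,h_u(\omega)=1$, so $(g_j-f)(\omega)\ge\frac13\cdot\frac34=\frac14$. Every convex combination $g$ of the returned units therefore satisfies
$$\|g-f\|\ge(g-f)(\omega)\ge\tfrac14 .$$
This holds for every sequence of functionals, even a randomly chosen one. □

## 6 Comparison of the Algorithms

Table 6.1 collects the bounds for a fixed error $\varepsilon<1/4$ and a fixed type constant. The lower bound requires this constant to be at least $T(t)$.

| Algorithm and space | Number of units |
|---|---|
| Randomized, type $t>1$ | $O(1)$ |
| Iterative, type 2 | $O(d^{1/2}\log d)$ |
| Iterative, type $1<t<2$, every space | $O\big(d^{\min\{1/2+(2-t)/(6t-4),\,2/3\}}\log d\big)$ |
| Iterative, type $1<t<2$, worst space | at least $d^{1/2+(2-t)/(60t)}$ |

Table 6.1: Dependence on the dimension.

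**Networks on finite data.** The hard tasks can be realized with ordinary hidden units. Identify $X$ with the functions on the inputs $e_1,\dots,e_d\in\mathbb R^d$, scaling the identification so that all units take values in $(-1,1)$. Each unit then has the form $x\mapsto\tanh(w\cdot x)$. The difficulty lies in the norm that measures the error. No such gap occurs in $\mathcal L_p$ for fixed $1<p<\infty$.

**Renorming.** Let $X$ be as in Theorem 1.1(b). Suppose $\|x\|\le\|x\|'\le K\|x\|$, where $\|\cdot\|'$ has modulus of smoothness at most $\gamma u^t$. By [DDGS93, Theorem 3.5], peak functionals of the new norm give error at most $C(t)K\gamma^{1/t}n^{-1/t'}$ after $n$ steps. Hence
$$K\gamma^{1/t}\ge c(t)\,d^{\,(\frac12+\frac{2-t}{60t})/t'}.$$
So a space with bounded type constant can be polynomially far, in its dimension, from every space with the corresponding smoothness.

**Online and statistical learning.** In the same spaces, classifiers from the dual unit ball have bounded fat-shattering dimension at every fixed scale, as in the proof of Theorem 2.2. Yet presenting the points $\psi_u/3$ along a path forces any deterministic online learner to make $d^{1/2+(2-t)/(60t)}$ mistakes on data separable with margin $1/4$.

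**Approximate rank.** Random projection approximates the Haar matrix $(h_u(\omega))$ entrywise in rank $O(k^2)$, see [ALSV13]. Our two arguments place the true exponent strictly between 1 and 2.

**Corollary 6.1 (Approximate rank of the Haar matrix)** *For $k\ge2$, let $r_k$ be the least rank of a matrix within $1/4$ of $(h_u(\omega))$ in every entry. Then*
$$c\,k^{3/2}/\log k\le r_k\le Ck^{1.93}.$$

**Proof:** The upper bound is Theorem 5.2 with $\vartheta=1$. Intermediate depths are obtained by passing to submatrices.

For the lower bound, let the rows $\psi_u$ of an approximating matrix lie in a subspace of $\ell_\infty(\Omega)$ of dimension $d\ge2$. Put $x_j=\psi_{(\sigma_1,\dots,\sigma_{j-1})}$. Evaluation at the leaf $(\sigma_1,\dots,\sigma_k)$ shows $\|\frac1k\sum\sigma_jx_j\|_\infty\ge3/4$.

Split $x_j=a_j+b_j$ as in Theorem 2.1, with $L=(d\log d)^{2/3}$ and with the net $\mathcal N$ chosen among the rows. The Haar functions corresponding to $\mathcal N$ take at most $2e^L+1$ joint patterns of values. Indeed, the pattern at a leaf is determined by its deepest selected prefix, if any, and the next letter. So (P3) gives $E\|\bar a\|_\infty\le1/4+C\sqrt{L/k}$. Combining this with (2.1) yields $k\le C(d\log d)^{2/3}$. □

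## 7 Conclusion

Under a bound on Rademacher type alone, iterative pruning can need polynomially many units in the dimension, while randomized pruning needs a constant number. The worst-case exponent is $1/2+\Theta(2-t)$ for $1<t<2$, and it never exceeds $2/3$. The square-root bound valid for type 2 therefore extends to no smaller type.

We have not determined the exact exponent for $t<2$, and the constant $1/60$ is not optimized. The lower bound concerns searches that may return any unit satisfying (1.2), as in [DDGS93, SS08]. It makes no claim about algorithms that inspect the units in other ways.
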